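# One Input at a Time: The Value of Learning a Production Function with Many Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer picks a level for each of $d$ inputs. She can pay to observe the output of one combination (a cell) or the mean output at one level of one input (an average). We study this problem when output is a sum of independent Gaussian effects with arbitrary known variances, each effect involves at most $k$ inputs, and each input has at least three levels. For any budget that covers at least one cell, we give an explicit formula for the best attainable expected yield. The formula is accurate to a factor $O(\sqrt k)$, whatever the number of inputs, the number of levels and the budget. One of two elementary rules comes within this factor of every adaptive strategy: compare averages only, or make a single pass through the inputs with cells. The order $\sqrt k$ is sharp for these rules. For fixed $k$, the formula determines when learning only from averages is within a constant factor of optimal. With unlimited levels and a budget of at least $2d^2$ observations, a single pass with conditional averages is within $O((\log 2k)^{3/2})$ of every strategy that uses cells and conditional averages.

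## 1 Introduction

A farmer decides on seed, pesticide, fertilizer, spacing, planting date and much else. With thirty such decisions and five options for each, there are about $10^{21}$ ways to grow the crop. She can investigate very few of them, and every trial changes her beliefs about many others.

Our starting point is a study of Bt cotton farmers in India, called the source paper below. It distinguishes two kinds of costly information, averages and cells, and asks how a decision maker (DM) should use them. It also asks when *selective learning*, which uses averages alone, is justified. Its analysis covers two inputs and describes strategies through implicit entropy cutoffs. It does not say how much can be gained by learning, or how the gain depends on which inputs interact.

We answer these questions, up to a factor that we determine, for any number of inputs under the Gaussian random-effects prior. The difficulty lies in the benchmark. A sophisticated DM can vary many inputs at once, keep many candidates alive, recombine them, and design each trial using all earlier results. We also let her buy any linear measurement of the production function at the price of a cell.

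Theorem 1 shows that this sophistication has limited value. Suppose interactions involve at most $k$ inputs, each input has at least three levels, and the budget covers a cell. Then one of two rules obtains a fraction of order $1/\sqrt k$ of the optimal yield.

- A *screen* compares a few averages for each input.
- A *sweep* visits the inputs once, tries a few cells at each step, and never reconsiders.

With pairwise interactions the fraction is an absolute constant, for every interaction network. Proposition 1 shows that the dependence on $k$ cannot be improved.

The theorem comes with a formula for the value of learning, and hence with a criterion for selective learning. In a symmetric example, selective learning is most attractive at intermediate budgets. Theorem 2 treats high-order interactions when levels are unlimited and the budget is polynomially large. There the loss from a single pass is only polylogarithmic in $k$.

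Section 2 sets up the model and Section 3 analyzes it. Section 4 gives the extension, Section 5 discusses earlier work, and Section 6 concludes. The proofs are collected in the appendix. Throughout, $C$ is an absolute constant that may change from line to line, and $\asymp$ means equality up to such constants.

## 2 Model

### 2.1 Primitives

Input $i\in\{1,\dots,d\}$ has levels $1,\dots,n_i$, where $3\le n_i<\infty$. The output of combination $x$, relative to its prior mean, is

$$f(x)=\sum_{S}\sqrt{w_S}\;g_S(x_S).$$

The sum runs over a family of nonempty sets of inputs, called *terms*. Each term has $|S|\le k$ and a known variance $w_S>0$. Every input belongs to some term. The *entries* $g_S(x_S)$, one for each term and each setting of its inputs, are independent standard normals.

### 2.2 Information

A *cell* is a value $f(x)$ and costs $c_l>0$. An *average* $\bar f_i(\ell)$ is the mean of $f(x)$ over all $x$ with $x_i=\ell$ and costs $c_a>0$. Any other linear functional of the entries may be observed at cost $c_l$. Observations are exact.

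A strategy chooses observations sequentially, possibly at random, then stops and picks a combination $X$. Its *yield* is $E f(X)$. Its *net payoff* is its yield minus its expected cost.

### 2.3 Importance of an input

Two variances describe input $i$:

$$W_i=\sum_{S\ni i}w_S,\qquad a_i=\sum_{S\ni i}\frac{w_S}{\prod_{j\in S\setminus\{i\}}n_j}.$$

The first is the variance of everything that input $i$ affects. The second is the part visible in its averages.

For a parameter $\lambda>0$, which acts as a shadow price of observations, put

$$L_i=\log\min\{n_i,\;1+W_i/\lambda^2\},\qquad p_i=\sqrt{L_i/W_i},\qquad p_S=\max_{i\in S}p_i,$$

$$\Psi(\lambda)=\sum_S w_S\,p_S,\qquad \Phi(\lambda)=\sum_i W_i\,p_i .$$

Since $\Phi=\sum_S w_S\sum_{i\in S}p_i$, we have $\Psi\le\Phi\le k\Psi$.

Let $\gamma(N)$ be the expected maximum of $N$ independent standard normals, with $\gamma(0)=0$. For $N\ge2$ we have $\gamma(N)\asymp\sqrt{\log N}$.

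## 3 Decision Problem

Let $Y^*(T_a,T_l)$ be the supremum of the yield over strategies that buy, in expectation, at most $T_a$ averages and at most $T_l$ other observations. We treat each kind of information separately and then combine them.

### 3.1 Learning from cells

**Definition 1.** A *sweep* starts with every input at level 1. It fixes disjoint bundles of inputs $D_1,\dots,D_m$ and, for each bundle, a list of trial settings that avoid level 1. At step $j$ it observes the cell for each trial setting of $D_j$, with all other inputs at their current levels. It adopts the best setting permanently.

**Lemma 1.** *For every $\lambda>0$, some sweep uses at most $3\Phi(\lambda)/\lambda+2$ cells and has yield at least $\Psi(\lambda)/C$.*

In this sweep, an input with $W_i>\lambda^2$ gets about $\sqrt{W_i}/\lambda$ trials, if it has that many levels. Weaker inputs are bundled until they are jointly worth two trials. Influential inputs go roughly first, so each interaction is settled at a step where little else obscures it.

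The next lemma is the main technical result.

**Lemma 2.** *For every $\lambda>0$, a strategy that makes at most $T$ linear observations in expectation has yield at most*
$$C\sqrt{\Psi(\lambda)\,\bigl(\Phi(\lambda)+\lambda T\bigr)}.$$

One observation can involve every level of every input, so counting the levels that were tried gives a poor bound. The proof shows instead that only about $T$ levels ever accumulate substantial evidence. Evidence gathered before that point is small. Evidence gathered afterward can only be exploited by choosing among those few levels.

The function $\Phi(\lambda)/\lambda$ decreases continuously from $\infty$ to $0$. Define

$$G(T)=\Psi(\lambda_T),\qquad\text{where }\Phi(\lambda_T)=\lambda_T T .$$

### 3.2 Learning from averages

**Definition 2.** A *screen* observes the first $N_i$ averages of each input $i$ and adopts the best of those levels. It adopts level 1 if $N_i=0$.

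Let $A(T)$ be the maximum of $\sum_i\sqrt{a_i}\,E\gamma(N_i)$ over random integers $0\le N_i\le n_i$ with $\sum_i EN_i\le T$. This is a separable allocation problem.

**Lemma 3.** *A screen has yield $\sum_i\sqrt{a_i}\,\gamma(N_i)$. Moreover, $A(T)\le Y^*(T,0)\le CA(T)$.*

### 3.3 Combining the two

Cells could tell the DM which averages to buy, and averages could help her interpret cells. Under the Gaussian prior this does not change the order of the bounds.

**Lemma 4.** *For all $T_a,T_l\ge0$ and $\lambda>0$,*
$$Y^*(T_a,T_l)\le C A(T_a)+C\sqrt{\Psi(\lambda)\,\bigl(\Phi(\lambda)+\lambda T_l\bigr)}.$$

### 3.4 Full model

Call a strategy *simple* if it is a lottery over screens and sweeps. Let $Y^s(T_a,T_l)$ be the supremum of the yield over simple strategies within the budgets.

**Theorem 1.** *For every prior in Section 2, every $T_a\ge0$ and every $T_l\ge1$,*
$$\frac{A(T_a)+G(T_l)}{C}\;\le\;Y^s(T_a,T_l)\;\le\;Y^*(T_a,T_l)\;\le\;C\bigl(A(T_a)+\sqrt k\,G(T_l)\bigr).$$
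*In particular, $Y^*\le C\sqrt k\;Y^s$.*

**Proposition 1.** *For every $k$ there are a prior with three levels per input and a budget $T_l\ge1$ such that $Y^*(0,T_l)\ge\sqrt k\;Y^s(T_a,T_l)/C$ for all $T_a$. A strategy that uses only cells attains this lower bound.*

The same quantities bound the optimal net payoff $V$. Put
$$V_A(c)=\sum_i\max_{0\le N\le n_i}\bigl(\sqrt{a_i}\,\gamma(N)-cN\bigr).$$

**Corollary 1.** *For all costs,*
$$\max\Bigl\{V_A(c_a),\ \frac{\Psi(c_l)}{Ck}-2c_l\Bigr\}\le V\le C\,V_A(c_a/C)+C\sqrt k\,\Psi(c_l).$$

### 3.5 Selective learning

Suppose expected spending is limited to $B\ge c_l$. The *efficiency of selective learning* is the best yield from averages alone divided by the best yield overall. Let
$$R=\frac{A(B/c_a)}{G(B/c_l)}.$$

**Corollary 2.** *The efficiency of selective learning lies between $\min\{1,R/\sqrt k\}/C$ and $C\min\{1,R\}$. So along any sequence of problems with bounded $k$, it stays bounded away from zero if and only if $R$ does.*

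For an illustration, take $k=2$, $a_i=a$ and $W_i=b$ for all $i$, and $c_a\le c_l$. Write $\beta=B/d$ and suppose $n_i\ge1+\beta/c_a$. The definitions give

$$R^2\asymp\frac ab\cdot\frac{\min\{1,\beta/c_a\}\,\log(1+\beta/c_a)}{\log(1+\beta/c_l)}.$$

A very small budget favors cells, because one cell can test many inputs together. The ratio $R^2$ is of largest order, $ac_l/(bc_a)$, when the DM can afford about one average per input. With large budgets the price advantage of averages enters only through logarithms.

### 3.6 Discussion of assumptions

The sweep needs three levels so that it can compare two untried settings, and it needs exact observations. No symmetry or sparsity is imposed on the interactions.

The Gaussian assumption cannot simply be dropped. Take the binary $n\times n$ matrix of the source paper, with $K=\lfloor\sqrt n\rfloor$ ones placed uniformly in distinct rows and columns.

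- With $n$ averages followed by $n$ cells, the DM finds a one for sure.
- With averages alone, she succeeds with probability at most $1/K$.
- With $n$ cells alone, she succeeds with probability at most $(n+1)K/n^2$.

Rare successes can therefore make the two kinds of information strong complements.

## 4 Extension: Interactions of High Order

Now give every input infinitely many levels. The DM can observe *conditional averages*. These fix the inputs in a set $D$ and average over the rest, which gives $\sum_{S\subseteq D}\sqrt{w_S}\,g_S(x_S)$. Cells and averages are special cases. Other linear observations are excluded in this section.

For an ordering of the inputs, let $v_i$ be the total variance of the terms whose last input is $i$. Define
$$\Gamma=\max_{\text{orderings}}\ \sum_i\sqrt{v_i}.$$

**Theorem 2.** *In this model, let $T\ge2d^2$ be an integer.*

1. *Every strategy that makes at most $T$ observations has yield at most $C(\log 2k)^{3/2}\,\Gamma\sqrt{\log T}$.*
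2. *A strategy that fixes the inputs one at a time, in a predetermined order, obtains at least $\Gamma\sqrt{\log T}/C$ with at most $T$ observations. If $T\ge8d^4$, it can do so with cells alone.*

Since $k\le d$, this determines the value of learning up to a polylogarithmic factor for every pattern of interactions.

The pattern matters. Normalize total variance to one and let $d\ge2k$. If the variance is spread evenly over windows of $k$ consecutive inputs, as on an assembly line, then $\Gamma\asymp\sqrt d$. If it is spread evenly over all sets of size $k$, then $\Gamma\asymp\sqrt{d/k}$.

## 5 Literature

The distinction between cells and averages, and the question of selective learning, come from the source paper, which builds on Schwartzstein (2014). We use none of its results. It allows general priors on two inputs with finitely many output values, so neither model contains the other.

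Weitzman (1979) solves costly search among independent alternatives. With correlation, Chawla, Gergatsouli, Teng, Tzamos and Zhang (2020) and Bansal, Huang and Zhu (arXiv:2509.17029) obtain constant factors against strategies that inspect in a fixed order. Chawla, Gergatsouli, McMahan and Tzamos (2023) relate the fully adaptive problem to decision trees. Xie et al. (arXiv:2406.20062) apply Weitzman's index to Bayesian optimization. Kandasamy, Schneider and Póczos (2015) prove regret bounds for additive Gaussian priors. Theorem 1 compares with the fully adaptive optimum, including at budgets far too small to approach the true maximum.

Our prior is a Gaussian form of the NK landscape of Kauffman and Weinberger (1989), used in economics by Levinthal (1997) and by Auerswald, Kauffman, Lobo and Shell (2000). It is also the nonhierarchical random energy model of Bolthausen and Kistler (2006), who study it under full information.

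Sharp search thresholds are known for special structures. Addario-Berry and Maillard (2020) treat trees. The clique problem of Feige, Gamarnik, Neeman, Rácz and Tetali (2020) is settled in *The Cost of a Clique* (arXiv:2612.33736). Huang and Sellke (arXiv:2110.07847) treat Lipschitz algorithms in mean-field spin glasses. Our bounds give up exact constants, but they are non-asymptotic and allow any interaction structure.

One-at-a-time experimentation is old; see Daniel (1973). Frey and Wang (2006) compute its expected improvement under random pairwise interactions and compare it with factorial designs. Bundling weak inputs resembles the group screening of Watson (1961). What is new here is the bound on all competing strategies.

The proofs use several known tools. These are a selection inequality in the style of Russo and Zou (2016), Gaussian filtering as in Eldan's (2013) stochastic localization, and random sampling in the style of Clarkson and Shor (1989).

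## 6 Conclusion

Under Gaussian random effects with interactions of bounded order and at least three levels per input, elementary learning rules obtain a constant share of the best attainable yield, however many inputs there are. The ratio $R$ shows whether averages alone can do so. We do not know whether the factor $(\log2k)^{3/2}$ in Theorem 2 can be replaced by a constant.

## A Appendix: Proofs

### A.1 Preliminaries

**Major and minor inputs.** Fix $\lambda$. Call input $i$ *minor* if $W_i\le\lambda^2$ and *major* otherwise. Every input has $L_i/p_i=W_ip_i$ and $p_i\le1/\lambda$. A minor input has $p_i\ge\sqrt{\log2}/\lambda$, and a major input has $L_i\ge\log2$. We claim that

$$\frac{\log(1+t)}{p_i}\le 2W_ip_i+2\lambda t\qquad(0\le t\le n_i).\tag{1}$$

For a minor input, use $\log(1+t)\le t$. If $L_i=\log n_i$, use $\log(1+t)\le2L_i$. In the remaining case, $\log(1+t)\le L_i+te^{-L_i}$, and
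$$\frac{e^{-L_i}}{p_i}=\frac{\sqrt{W_i}}{(1+W_i/\lambda^2)\sqrt{L_i}}\le\lambda .$$

**Selection inequality.** Let the indices $r$ in a countable set have lengths $|r|$ with $\sum_r e^{-|r|}\le1$. Suppose $U_r\ge0$ and $E\exp(\theta Z_r-\theta^2U_r/2)\le1$ for all $r$ and all $\theta>0$. Then any random index $\hat r$ satisfies

$$EZ_{\hat r}\le\sqrt{2\,EU_{\hat r}\;E|\hat r|}.\tag{2}$$

Indeed, $E\exp(\theta Z_{\hat r}-\theta^2U_{\hat r}/2-|\hat r|)\le\sum_re^{-|r|}\le1$. Apply Jensen's inequality and optimize over $\theta$.

**Form of a strategy.** Write $f(x)=\langle g,\varphi(x)\rangle$, where $g$ is the vector of entries. Orthonormalize the observations and discard redundant ones. The DM then sees $z_t=\langle g,h_t\rangle$, where the $h_t$ are orthonormal and each is determined by the past. Put $h_t=0$ after she stops. Until then, each $z_t$ is standard normal given the past. The final posterior mean of $g$ is $\mu=\sum_tz_th_t$, and $E|\mu|^2$ is at most the expected number of observations.

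### A.2 Proof of Lemma 1

Make each major input its own bundle, with $N=\min\{n_i-1,\lceil\sqrt{W_i}/\lambda\rceil\}\ge2$ trials. Pack the minor inputs into bundles with $\lambda^2\le\sum W_i\le2\lambda^2$, leaving at most one lighter bundle. Give each of these bundles $N=2$ trials. The total number of cells is at most
$$\sum_{\text{major}}\frac{2\sqrt{W_i}}{\lambda}+\sum_{\text{minor}}\frac{2W_i}{\lambda^2}+2\le\frac{3\Phi}{\lambda}+2 .$$

Trial $\ell$ of bundle $D$ sets all its inputs to level $\ell+1$. Let $W(D)$ be the total variance of the terms that meet $D$, and let $\pi(D)=\gamma(N)/\sqrt{W(D)}$. Then $\pi(D)\ge p_i/C$ for every $i\in D$. For a major input this follows from $L_i\le3\log N$. For a minor input it follows from $W(D)\le2\lambda^2$. Visit the bundles in increasing order of $\pi$.

When $D$ is visited, the terms that meet $D$ contribute entries that are distinct across trials and appear in no earlier cell. The other terms are common to all trials. So the DM picks the largest of $N$ independent $N(0,W(D))$ variables. By Gaussian regression, each term $S$ that meets $D$ then has expected value $w_S\pi(D)$.

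A term keeps the entry chosen at the last bundle it meets. The yield is therefore
$$\sum_Sw_S\max_{D\cap S\ne\emptyset}\pi(D)\ge\Psi/C.\qquad∎$$

### A.3 Proof of Lemma 2

**Step 1: terms with a minor input.** These terms have total variance at most $C\lambda\Psi$. By Cauchy–Schwarz and $E|\mu|^2\le T$, they contribute at most $C\sqrt{\lambda\Psi T}$ to the yield. It remains to bound the contribution of the family $\mathcal S$ of terms whose inputs are all major.

**Step 2: an equivalent noisy experiment.** Let $\alpha$ be a standard normal vector indexed by the entries. During the time interval $[t-1,t]$, observe
$$dY=\langle\alpha,h_t\rangle\,ds+dB,$$
where $B$ is an independent Brownian motion. Feed the strategy the number $z_t=(Y_t-Y_{t-1})/\sqrt2$.

Since the $h_t$ are orthonormal, each $z_t$ is again standard normal given the strategy's past. So $(\mu,X)$ has its original law. The conditional mean of $\alpha$ given the strategy's data is $\mu/\sqrt2$. The contribution of $\mathcal S$ therefore equals
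$$\sqrt2\;E\sum_{S\in\mathcal S}\sqrt{w_S}\,\alpha_{(S,X_S)}.$$

Introduce an observer who sees the strategy's randomization and the whole path of $Y$. For each entry $e$, he also sees $dY_e=\alpha_e\,ds+dB_e$ from a stopping time $\tau_e$ onward, with independent noises. These times are defined in Step 3. The strategy makes no use of his extra information. Put
$$H_s=\int_0^sh_{\lceil u\rceil}h_{\lceil u\rceil}^{\top}du,\qquad \Lambda_s=\operatorname{diag}\bigl((s-\tau_e)^+\bigr).$$
Then $0\preceq H_s\preceq I$ and $E\operatorname{tr}H_\infty\le T$.

What is observed at each instant depends only on the past. The conditionally Gaussian filter therefore applies (Liptser and Shiryaev, *Statistics of Random Processes II*, Chapters 11–12). It says that the observer's posterior is Gaussian with covariance
$$K_s=(I+H_s+\Lambda_s)^{-1},$$
and that its mean $m(s)$ is a continuous martingale with quadratic covariation $I-K_s$. The observer eventually knows $X$, so we may replace $\alpha$ by $m(\infty)$ in the expectation above.

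**Step 3: registering levels.** Give each level $(i,\ell)$ an account, initially empty. The level is *registered* when its account reaches 1. For an entry $e=(S,x_S)$, let $\tau_e\le\infty$ be the first time at which all its levels $(i,x_i)$, $i\in S$, are registered. Before $\tau_e$, every increase of $\max_{u\le s}m_e(u)^2$ is paid into the account of the unregistered level of $e$ with the smallest input index.

The rules change only at finitely many registration times, so this defines the process inductively. Accounts are continuous and never exceed 1.

For $s\le\tau_e$ we have $\Lambda_s(e,e)=0$. Any positive definite matrix $M$ satisfies $M^{-1}(e,e)\ge1/M(e,e)$. Hence $K_s(e,e)\ge1/(1+H_s(e,e))$, and the quadratic variation of $m_e$ up to $\tau_e$ is at most $H_\infty(e,e)$.

Let $N_i$ be the number of levels of input $i$ that are ever registered. By Doob's inequality,
$$\sum_iEN_i\le\sum_eE\sup_{s\le\tau_e}m_e(s)^2\le4T.\tag{3}$$

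Split $m_e(\infty)$ into the *early part* $m_e(\tau_e)$ and the *late part* $m_e(\infty)-m_e(\tau_e)$.

**Step 4: early parts.** Let $y_S$ be the early part of the entry $(S,X_S)$. Then $y_S^2$ is at most what this entry paid into the accounts $(i,X_i)$, $i\in S$. Each account holds at most 1, and $1/p_S\le1/p_i$ for $i\in S$. Hence
$$\sum_{S\in\mathcal S}\frac{y_S^2}{p_S}\le\sum_{i\text{ major}}\frac1{p_i}\le\frac{\Phi}{\log2}.$$
By Cauchy–Schwarz, $\sum_{S\in\mathcal S}\sqrt{w_S}\,y_S\le C\sqrt{\Psi\Phi}$.

**Step 5: late parts.** Rank the registered levels of each input $1,2,\dots$ in order of registration, breaking ties by label. For an integer $b$, let $\mathcal S_b$ consist of the $S\in\mathcal S$ with $2^b\le p_S<2^{b+1}$, and let $\omega_b$ be its total variance. These terms involve only the set $I_b$ of major inputs with $p_i<2^{b+1}$.

Fix a vector $r=(r_i)_{i\in I_b}$ of nonnegative integers. For $S\in\mathcal S_b$, let $\tau_S$ be the time by which rank $r_i$ has been assigned for every $i\in S$. Rank 0 is never assigned. If $\tau_S<\infty$, these ranks identify an entry $e(S)$, known at time $\tau_S=\tau_{e(S)}$.

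Let $\xi_s$ be the adapted vector that has $\sqrt{w_S}$ at $e(S)$ for each $S$ with $\tau_S<s$, and zero elsewhere. Then $Z_r=\int_0^\infty\langle\xi_s,dm(s)\rangle$ is the weighted sum of the late parts of these entries.

We bound its quadratic variation. The identity $K_s=(I-K_sH_s)(I+\Lambda_s)^{-1}$ gives $|K_s\xi_s|\le2|(I+\Lambda_s)^{-1}\xi_s|$. Also $-\dot K_s=K_s(\dot H_s+\dot\Lambda_s)K_s\preceq2K_s^2$. The quadratic variation is therefore at most
$$8\int_0^\infty|(I+\Lambda_s)^{-1}\xi_s|^2ds\le8\sum_{S\in\mathcal S_b}w_S\int_0^\infty\frac{du}{(1+u)^2}=8\omega_b .$$

So (2) applies with $U_r=8\omega_b$ and $|r|=\sum_{i\in I_b}2\log(r_i+2)$. Let $\hat r_i$ be the rank of $X_i$, or 0 if $X_i$ is never registered. Then $Z_{\hat r}$ is exactly the late contribution of $\mathcal S_b$ at $X$.

Put $u_i=2E\log(N_i+2)$. By (2) and Cauchy–Schwarz, the total late contribution is at most
$$4\sum_b\Bigl(\omega_b\sum_{i\in I_b}u_i\Bigr)^{1/2}\le4\Bigl(\sum_b2^b\omega_b\Bigr)^{1/2}\Bigl(\sum_b2^{-b}\sum_{i\in I_b}u_i\Bigr)^{1/2}\le8\Bigl(\Psi\sum_{i\text{ major}}\frac{u_i}{p_i}\Bigr)^{1/2}.$$
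For a major input, $u_i\le2L_i+2E\log(1+N_i)$. By (1) and (3), the last sum is at most $C(\Phi+\lambda T)$. Adding Steps 1, 4 and 5 proves the lemma. ∎

### A.4 Proof of Lemmas 3 and 4

**Step 1: separating the averages.** Let $\bar f$ be the mean of all cells, and put
$$f^A(x)=\bar f+\sum_i\bigl(\bar f_i(x_i)-\bar f\bigr).$$
The covariance matrix of $f$ is a combination of tensor products of identity and all-ones matrices. Its analysis-of-variance components are therefore independent. In particular, $\bar f$, the $d$ vectors $\bar f_i-\bar f$, and $f-f^A$ are independent.

Up to a summand that does not depend on $\ell$, the averages $\bar f_i(\ell)$ are independent $N(0,a_i)$ variables. So we may write
$$\bar f_i(\ell)-\bar f=\sqrt{a_i}\,\bigl(\eta_i(\ell)-\bar\eta_i\bigr),$$
where all the $\eta_i(\ell)$ are independent standard normals and $\bar\eta_i$ is their mean over $\ell$. For any strategy,
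$$Ef^A(X)=\sum_i\sqrt{a_i}\,E\eta_i(X_i).\tag{4}$$

If only averages are observed, then $E(f-f^A)(X)=0$. This gives the yield of a screen and the bound $A(T)\le Y^*(T,0)$.

In general, write $g=g^A+g^\perp$, where $g^A$ is the projection on the span of the coefficient vectors of the averages. Then $(f-f^A)(x)=\langle g^\perp,\varphi(x)\rangle$. Simulate the strategy with a privately drawn copy of $g^A$ and the true $g^\perp$. The simulation needs at most $T_l$ linear observations in expectation, and its yield is $E(f-f^A)(X)$. Lemma 2 bounds this by $C\sqrt{\Psi(\Phi+\lambda T_l)}$.

It remains to bound (4). Treat $g^\perp$ and $\bar f$ as private randomization. Every observation is then linear in $\eta$, and an average of input $i$ involves only $\eta_i$.

**Step 2: a maximal inequality.** Let $M_1,M_2,\dots$ be the terminal values of finitely many continuous martingales that start at zero and have total quadratic variations $q_\ell\le1$. We claim that
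$$E\max_\ell M_\ell^2\le4\log\Bigl(1+\sum_\ell Eq_\ell\Bigr).\tag{5}$$
Integrating $E\exp(\theta M-\theta^2q/2)\le1$ against a standard normal $\theta$ gives
$$E\bigl[(1+q)^{-1/2}e^{M^2/(2+2q)}\bigr]\le1 .$$
Since $q\le1$, it follows that $E[e^{M^2/4}-1]\le\sqrt2\,E[1-(1+q)^{-1/2}]\le Eq$. Summing over $\ell$ and applying Jensen's inequality gives (5).

**Step 3: splitting the evidence.** Represent each $z_t$ as a Brownian increment. The posterior mean of $\eta$ is then the terminal value of a continuous martingale, and each coordinate has quadratic variation at most 1. Let $q_i\le n_i$ be the total quadratic variation of the coordinates of input $i$. It equals the trace, over those coordinates, of the projection on the observed span.

Let $J$ be the set of inputs for which some average is bought. The observed averages are supported on $J$, and each other observation adds at most one dimension to their span. Hence
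$$E|J|\le T_a,\qquad E\sum_{i\notin J}q_i\le T_l,\qquad E\sum_iq_i\le T_a+T_l .$$

Put $\delta=\infty$ if $T_a\le T_l$, and $\delta=T_l/T_a$ otherwise. Split the martingale of input $i$ at the time its accumulated quadratic variation first exceeds $\delta$.

For the first parts, let $t_i=E\min\{q_i,\delta\}$. In both cases $\sum_it_i\le2T_l$. By (5), the first parts contribute to (4) at most
$$2\sum_i\sqrt{a_i\log(1+t_i)}\le2\Bigl(\sum_ia_ip_i\Bigr)^{1/2}\Bigl(\sum_i\frac{\log(1+t_i)}{p_i}\Bigr)^{1/2}\le C\sqrt{\Psi(\Phi+\lambda T_l)}.$$
Here we used (1) and $\sum_ia_ip_i\le\sum_Sw_Sp_S|S|3^{1-|S|}\le\Psi$. The first parts vanish if $T_l=0$.

The second parts vanish if $\delta=\infty$. Otherwise put
$$s_i=\max\{P(q_i>\delta),\ E(q_i-\delta)^+\}\le n_i .$$
Markov's inequality for the inputs outside $J$ gives $\sum_iP(q_i>\delta)\le2T_a$. When $T_l=0$, the same bound holds because $q_i=0$ outside $J$. Hence $\sum_is_i\le4T_a$.

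The second part of input $i$ is zero unless $q_i>\delta$. By Cauchy–Schwarz and (5), it contributes at most
$$2\sqrt{a_i\min\{1,s_i\}\log(1+s_i)}.$$
A screen obtains this amount up to a constant. If $s_i\ge2$, take $N_i=\lfloor s_i\rfloor$. If $s_i<2$, take $N_i=2$ with probability $s_i/2$ and $N_i=0$ otherwise.

So the second parts contribute at most $CA(4T_a)$. Running a screen with probability $1/4$ shows that $A(4T_a)\le4A(T_a)$. This proves Lemma 4, and the case $T_l=0$ completes Lemma 3. ∎

### A.5 Proof of Theorem 1 and its corollaries

Take $\lambda=\lambda_{T_l}$, so that $\lambda T_l=\Phi\le k\Psi$. Lemma 4 gives the upper bound. The sweep of Lemma 1 uses at most $3T_l+2\le5T_l$ cells. Run it with probability $1/5$, and otherwise run the best lottery over screens. This gives the lower bound.

For the upper bound in Corollary 1, apply Lemma 4 with $\lambda=c_l$. Then use $A(T)\le V_A(c)+cT$ with $c=c_a/C$, together with $C\sqrt{\Psi c_lT_l}\le C^2\Psi/4+c_lT_l$.

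For the lower bound, a screen earns $V_A(c_a)$. The sweep of Lemma 1 earns at least
$$\Psi(\lambda)\bigl(1/C-3kc_l/\lambda\bigr)-2c_l .$$
Take $\lambda=6Ckc_l$. Concavity of the logarithm gives $\Psi(\theta c_l)\ge\Psi(c_l)/\theta$ for $\theta\ge1$, and the bound follows.

For Corollary 2, write $A=A(B/c_a)$ and $G=G(B/c_l)$. By Lemma 3, the best yield from averages alone lies between $A$ and $CA$. By Theorem 1, the best yield overall lies between $\max\{A,G/C\}$ and $C(A+\sqrt k\,G)$. ∎

### A.6 Proof of Proposition 1

Let $n_i=3$ and $w_S=\binom dk^{-1}$ for every $S$ of size $k$. Let $T_l=(2d+1)^k$, with $d$ large.

**The optimum.** The function $f$ is a linear combination of products of at most $k$ indicators $1\{x_i=\ell\}$ with $\ell\in\{2,3\}$. It is therefore determined by the cells that differ from $(1,\dots,1)$ in at most $k$ inputs. There are at most $T_l$ such cells, so $Y^*(0,T_l)=E\max f$.

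By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ combinations that pairwise differ in at least $d/4$ inputs. Their outputs have variance 1 and correlations at most $3/4$. Sudakov's inequality says that $N$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\varepsilon$ have expected maximum at least $\varepsilon\sqrt{\log N}/C$. Hence $Y^*(0,T_l)\ge\sqrt d/C$.

**Simple strategies.** Here $a_i=k3^{1-k}/d$, so every screen yields at most $C\sqrt{d/k}$.

Consider a sweep with $T$ cells. Number the unbundled inputs first and then the bundles in order, with $D_j$ ending at position $s_j$. The terms whose last bundle is $D_j$ have total variance
$$\omega_j\le|D_j|\,\frac kd\,\Bigl(\frac{s_j}{d}\Bigr)^{k-1}.$$
Their trial entries are independent of the past, and there are at most $\min\{2^{|D_j|},T\}$ distinct trials. So these terms contribute at most $\sqrt{2\omega_j\log\min\{2^{|D_j|},T\}}$. Terms that meet no bundle contribute zero.

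Comparing an upper Riemann sum with its integral, the bundles of size at most $\sqrt d$ contribute at most
$$C\sqrt{k/d}\,\Bigl(\frac{2d}{k+1}+\sqrt d\Bigr).$$
There are at most $\sqrt d$ larger bundles, and $\sum_j\omega_j\le1$. So they contribute at most $d^{1/4}\sqrt{2\log(1+T)}$. This is concave in $T$, so the bound with $T=T_l$ also covers lotteries. For large $d$, the total is at most $C\sqrt{d/k}$. ∎

### A.7 Proof of Theorem 2

**Lower bound.** Take an ordering that attains $\Gamma$. At step $i$, try $N=\lfloor T/d\rfloor$ new levels of input $i$. Compare the conditional averages that fix input $i$ and the inputs already chosen, and keep the best. The yield is $\gamma(N)\Gamma$.

With cells only, use $N=\lfloor T/(4d^3)\rfloor$ trials. Score each trial by its mean over the same $4d^2$ backgrounds for the later inputs. The backgrounds use distinct levels that are never trial levels. Gaussian regression shows that step $i$ contributes at least
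$$\frac{\gamma(N)\,v_i}{\sqrt{v_i+W_i/(4d^2)}}\ge\gamma(N)\Bigl(\sqrt{v_i}-\frac{\sqrt{W_i}}{2d}\Bigr).$$
Since $\sqrt{W_i}\le\Gamma$, the yield is at least $\gamma(N)\Gamma/2$. In both cases $N\ge2$ and $\log N\asymp\log T$.

**Upper bound.** Normalize $\sum_Sw_S=1$, and add the cell $f(X)$ as a last observation. Say that an observation *reveals* every entry in its sum. The strategy is adapted to the filtration of revealed entries, and newly revealed entries are independent standard normals given the past.

Let $t_S$ be the time at which $(S,X_S)$ is first revealed. Put
$$\kappa_S=\min_{i\in S}\ \sum_{S'\ni i,\ t_{S'}\le t_S}w_{S'}\ \in(0,1],$$
and fix a minimizing input, called the *witness* of $S$.

*Step 1: for any values of the times $t_S$,*
$$\sum_S\frac{w_S}{\sqrt{\kappa_S}}\le C\log(2k)\,\Gamma.\tag{6}$$

Order the inputs by decreasing $W_i$ and use $v_i\le W_i$. This gives
$$\Gamma\ge\sum_i\frac{v_i}{\sqrt{W_i}}=\sum_Sw_S\max_{i\in S}W_i^{-1/2}\ge\frac1k\sum_i\sqrt{W_i}.$$

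Put $S$ in class $b$ if $2^{b-1}<\kappa_S\le2^b$. The class-$b$ terms with a given witness have total variance at most $2^b$, as one sees from the latest of them. So the terms whose witness $i$ satisfies $W_i\ge k^22^b$ contribute at most $C\sum_i\sqrt{W_i}/k\le C\Gamma$ to (6). Discard them.

Let $L=\lceil2\log_2k\rceil+1$, and keep the classes in a single residue modulo $L$. Every input of a term in a class $b'\ge b+L$ has $W_i>k^22^b$. Such a term therefore contains no witness of a remaining class-$b$ term.

Now repeat the following step. Take a latest surviving term in the lowest surviving class $b$. Delete its witness $i$, together with all surviving terms that contain $i$. These terms all lie in class $b$, and their total variance $\omega$ is at most $2^b$.

Order the undeleted inputs first, followed by the deleted inputs in reverse order of deletion. The terms deleted with $i$ have $i$ as their last input. Hence
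$$\sqrt{v_i}\ge\sqrt\omega\ge\omega\,2^{-b/2}\ge\sum_{S\text{ deleted with }i}\frac{w_S}{\sqrt{2\kappa_S}}.$$
Each residue thus contributes at most $\sqrt2\,\Gamma$, which proves (6).

*Step 2: sampling terms.* Draw terms $S_1,S_2,\dots$ independently with probabilities $w_S$, and independently of everything else. Include them in the initial information of the filtration. Say that the first $j$ samples *cover* $S$ if each $i\in S$ lies in one of them, $S_l$, with $t_{S_l}\le t_S$.

Let $u_j$ be the expected total variance of the terms not covered by the first $j$ samples. This sequence is nonincreasing, with $u_0=1$. Given the run of the strategy, $S$ is uncovered with probability at most $\min\{1,ke^{-j\kappa_S}\}$. Splitting the sum over $j$ at $\log(2k)/\kappa_S$ and using (6),
$$Q:=\sum_{j\ge0}\frac{u_j}{\sqrt{j+1}}\le C\sqrt{\log2k}\;E\sum_S\frac{w_S}{\sqrt{\kappa_S}}\le C(\log2k)^{3/2}\,\Gamma.\tag{7}$$

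Call sample $l$ *useful* if the first $l-1$ samples do not cover $S_l$. Removing the other samples does not change what is covered. Let $\mathcal L_j$ list the pairs $(l,t_{S_l})$ for the useful $l\le j$. Its expected size is $\rho_j=u_0+\dots+u_{j-1}$.

*Step 3: applying the selection inequality.* Any fixed list of pairs $(l,t')$ defines a predictable rule for selecting entries. At time $t$, the rule selects a newly revealed entry $(S,x_S)$ if the following holds for each $i\in S$: some listed pair has $t'\le t$ and $i\in S_l$, and observation $t'$ fixes input $i$ at level $x_i$. The list $\mathcal L_j$ selects exactly the entries $(S,X_S)$ with $S$ covered by the first $j$ samples.

For any predictable rule, let $Z$ be the sum of $\sqrt{w_S}\,g_S(x_S)$ over the selected entries, and let $U$ be their total variance. Then $E\exp(\theta Z-\theta^2U/2)\le1$.

Let $M$ be a power of two with $d^2\le M\le2d^2$. For $j=1,2,4,\dots,M$, put $j^-=\lfloor j/2\rfloor$. The terms covered by $j$ samples but not by $j^-$ samples are selected by the difference of two list rules. Since $M\le T$, a pair of lists can be assigned a length of $C\log T$ times one plus its total size, as (2) requires. So these terms contribute at most
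$$C\sqrt{u_{j^-}\,\rho_j\log T}\le C\sqrt{\log T}\,\Bigl(u_{j^-}\sqrt j+\frac{\rho_j}{\sqrt j}\Bigr).$$
Summed over these $j$, both terms in parentheses are at most $CQ$. For the first, use the monotonicity of $u$. For the second, exchange the order of summation.

It remains to treat the terms not covered by $M$ samples. They are selected by a predictable rule described by $\mathcal L_M$ and the $d$ times at which the levels $X_i$ are first used. The rule selects each newly revealed entry that agrees with those levels and is not selected by $\mathcal L_M$. By (2), these terms contribute at most
$$C\sqrt{u_M(\rho_M+d)\log T}.$$
Here $u_M\le Q/\sqrt M$, $\rho_M\le Q\sqrt M$ and $d\le Q\sqrt M$.

The whole yield is therefore at most $CQ\sqrt{\log T}$, and (7) completes the proof. ∎
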